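# Three Zoom Laws: How Many fMRI Frames It Takes to Learn the Optimal MEG Inverse for Generic Stationary Gaussian Activity

Claude

*Autonomous unpublished manuscript*

**Abstract**

How long must a slow scanner run before it can sharpen a fast one? In the BRAINZOOM model, MEG takes a few linear measurements of brain activity at every tick, and fMRI records the blurred square of every voxel once in $L$ ticks. We study this model for generic stationary Gaussian activity with a smooth spectrum, when fMRI fluctuations are comparable to the noise. We show that, with no spatial prior, one estimator approaches the error of the oracle Wiener filter, which no method beats by more than $O(1/L)$.

Fix $n$ voxels, $m\ge2$ sensors in general position, $r$ independent drivers of the activity, and a small target error. The number of fMRI frames needed is then of order *(a) $1$ if $n<2m\min(m,r)$, (b) $L$ if $2m^2<n<2mr$,* and *(c) $L^2$ if $n>2mr$*. The lower bounds hold for all estimators. The results are statistical: the constants are not explicit, and we claim no bound on running time.

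## 1 Introduction

MEG and EEG follow neural currents at millisecond rates, but through a few hundred sensors at most. fMRI sees every voxel, but only about once a second. Fu et al. [1] proposed BRAINZOOM to merge two such recordings of the same activity into one image that is fine in both space and time. In their model, fMRI responds to the *square* of the activity. They handle the square by variable splitting, add a hand-picked regularizer, and prove convergence to a stationary point.

Their analysis leaves the underlying question open. What do the two recordings determine about the fast activity? And how does the cost grow with the *zoom factor* $L$, the number of MEG ticks per fMRI frame?

We answer this for generic stationary Gaussian activity. The square turns out to be the source of the information, since it carries fast fluctuations down into the band that fMRI can see. It hides the *timing* of each voxel. Three mechanisms can restore the timing, and their costs differ by powers of $L$ (Table 1). Under the assumptions of Section 3.1, we contribute the following:

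- **Recovery without a spatial prior**: One estimator learns the optimal MEG inverse. It assumes no sparsity, spatial smoothness or low rank, and does not know the fMRI gains.
- **Three zoom laws**: We find the optimal order in $L$ of the number of frames for every admissible lead field, apart from two boundary cases.
- **Fast connectivity**: For generic full-rank activity and large $L$, two sensors and order $L$ frames recover all cross-spectra between voxels. This order is optimal.
- **Necessity of the square**: If fMRI were linear, with a smooth response, no polynomial number of frames would suffice.

| Regime | Frames needed | Zoom reached with $k$ frames | What fixes the timing |
|---|---|---|---|
| $n<2m\min(m,r)$ | $\Theta(1)$ | unlimited | the MEG spectrum |
| $2m^2<n<2mr$ | $\Theta(L)$ | $\Theta(k)$ | voxel–voxel–MEG cumulants |
| $n>2mr$ | $\Theta(L^2)$ | $\Theta(\sqrt k)$ | sub-frame shifts of the fMRI signal |

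Table 1: The three laws, when every $m$ columns of the lead field are independent.

## 2 Background and Related Work

**Multi-modal Methods:** fMRI is commonly used to set the source variances in a linear MEG/EEG inverse [2]. Liu and He [3] tie the fMRI signal to integrated source power and use it in an adaptive Wiener filter. Bayesian fusion with spatial priors is developed in [4]. Closest to our first statistic is the method of Dähne et al. [5], which correlates hemodynamic signals with EEG band power to extract components. Siu et al. [6] recently asked how the source relationships used by an oracle inverse could be estimated, and named fMRI as a candidate. For uncorrelated sources, $m$ sensors alone can localize order $m^2$ sources [7]. Our sources may be arbitrarily correlated.

**Recovery Guarantees for Fusion:** Hyperspectral fusion has recovery theorems [8, 9]. They rest on linear sensors and low-rank tensor structure.

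**Fast Signals from Slow Detectors:** Reading fast coherence from intensity correlations goes back to Hanbury Brown and Twiss [10], and reading phase from triple correlations to Gamo [11]. Correlating a slow detector with a fast reference is temporal ghost imaging [12]. Similar moments identify linear–nonlinear–linear cascades [13]. Our statistics are of these classical kinds. To our knowledge, the three regimes, their thresholds and the matching lower bounds are new.

**Proof Tools:** We use dimension counting as in phase retrieval [14], the Gaussian logarithmic Sobolev inequality [15], and the Stein-kernel approach to entropy of [16, 17].

## 3 Proposed Method

We first state the model and the goal, then describe the estimator and its guarantees.

### 3.1 Notations & Modeling Assumptions

The activity $z(t)\in\mathbb R^n$, $t\in\mathbb Z$, is a centered stationary Gaussian process with covariances $R(u)=\mathbb E\,z(t+u)z(t)^T$ and spectrum $S(\omega)=\sum_uR(u)e^{-\mathrm iu\omega}$. With $T=kL$, we observe

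$$x(t)=Az(t)+\varepsilon(t),\qquad t=1,\dots,T,\tag{3.1}$$

$$y_i(j)=\sigma_i\sum_t w_j(t)\,z_i(t)^2+\eta_i(j),\qquad j=1,\dots,k,\quad i=1,\dots,n.\tag{3.2}$$

These are the measurement equations of [1], with noise and with an unknown gain $\sigma_i$ at each voxel. The noises are independent standard Gaussians, independent of $z$. Their levels are absorbed into $A$ and $\sigma$. We collect the observations in $X,Y$ and write $Z=(z(1),\dots,z(T))$.

The lead field $A\in\mathbb R^{m\times n}$ is known. It is *admissible*: it has rank $m$, with $2\le m<n$, and no zero column. The weights are

$$w_j(t)=w(t-jL),\qquad w(t)=L^{-1/2}h(-t/L).$$

The known hemodynamic response $h\ge0$ is Lipschitz, vanishes outside $[0,H]$, and has $h(1)>0$. The factor $L^{-1/2}$ keeps the fluctuations of the fMRI signal comparable to its noise as $L$ varies. Our exponents refer to this normalization.

The estimator is told only that $(S,\sigma)$ lies in the class

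$$\mathcal M=\Big\{(S,\sigma):\ \sum_u(1+|u|)^2\|R(u)\|\le B,\quad \sigma\in[1/B,B]^n\Big\},$$

where $B$ is any fixed bound. The true model satisfies the first inequality strictly and has $r\le n$ *drivers*: $S=\Psi\Psi^*$, with $\Psi(\omega)\in\mathbb C^{n\times r}$ periodic and $C^\infty$. Like all filters below, it satisfies $\Psi(-\omega)=\overline{\Psi(\omega)}$.

A statement holds for *generic* $\Psi$ if it holds almost surely for every random $\Psi$ whose values at any finitely many distinct frequencies in $(0,\pi)$ have a joint density. An example is $\sum_{u\ge0}2^{-u}\psi_ue^{-\mathrm iu\omega}$, with independent standard Gaussian matrices $\psi_u$.

### 3.2 Problem formulation

Let $\Gamma=SA^T$ be the cross-spectrum between voxels and sensors, with rows $\gamma_1,\dots,\gamma_n$. An oracle that knew $\Gamma$ would apply the Wiener filter

$$Z^\circ=\mathbb E[Z\mid X]=\mathcal K(\Gamma)X,\qquad \mathcal K(\Gamma)=\mathcal T(\Gamma)\big(\mathcal T(A\Gamma)+I\big)^{-1}.\tag{3.3}$$

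Here $\mathcal T(\cdot)$ is the $T\times T$ block Toeplitz matrix of Fourier coefficients. We judge an estimator $\hat Z(X,Y)$ by its excess error per tick,

$$\mathcal E=\tfrac1T\,\mathbb E\|\hat Z-Z\|^2-\tfrac1T\,\mathbb E\|Z^\circ-Z\|^2.$$

The oracle does not use $Y$, but for large $L$ it loses almost nothing by this.

**Proposition 1** *Under any model in $\mathcal M$, every estimator, even one that knows the model, has $\mathcal E\ge-C/L$, with $C$ independent of $k$ and $L$.*

The problem is therefore to find how many frames make $\mathcal E$ small.

### 3.3 Proposed method

We estimate three *levels* of matrix functions of $\omega$. A dot denotes $d/d\omega$.

$$\begin{aligned}
\Phi_0&=\big(A\Gamma,\ \ \sigma_i\gamma_i^*\gamma_i\big)_i,\\
\Phi_1&=\big(\sigma_i\sigma_l(S_{il}\gamma_i^*\gamma_l+S_{li}\gamma_l^*\gamma_i)\big)_{i,l},\\
\Phi_2&=\big(\mathrm i\,\sigma_i\gamma_i^*\dot\gamma_i\big)_i.
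\end{aligned}\tag{3.4}$$

Level 0 gives each row $\gamma_i(\omega)$ up to a gain and a frequency-dependent phase. This phase is the missing timing, and it generalizes the sign ambiguity noted in [1]. A *coefficient* of a level means one entry of one of its Fourier coefficients. Sample covariances and third cumulants, given in Appendix A, estimate level $\lambda$ from order $L^\lambda$ frames.

**Lemma 1** *Let $\phi$ be a coefficient of level $\lambda$. There is $c_\phi\ge0$, equal to zero unless $\lambda=1$, with the following property. For every $\delta>0$ there are a constant $K$ and a statistic $\hat\phi$ such that*

$$\mathbb P\big(|\hat\phi-\phi|\ge\delta+c_\phi/L\big)\le\delta$$

*for all models in $\mathcal M$, all $L\ge1$ and all $k\ge KL^\lambda$.*

The estimator has four steps.

1. Enumerate the coefficients of each level $\lambda$. Let $N_\lambda$ be the largest $N\le k$ for which Lemma 1 applies to the first $N$ of them with $\delta=N^{-2}$. Put $N_\lambda=0$ if there is none.
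2. Say that a model *passes test $\lambda$* if these $N_\lambda$ coefficients satisfy $|\hat\phi-\phi|<N_\lambda^{-2}+c_\phi/L$.
3. Choose $(\hat S,\hat\sigma)\in\mathcal M$ passing tests $0,\dots,\lambda$ for the largest possible $\lambda$. If no model passes test 0, choose any model.
4. Output $\hat Z=\mathcal K(\hat\Gamma)X$, where $\hat\Gamma=\hat SA^T$.

The tests define open sets, so Step 3 can take the first suitable member of a fixed dense sequence in $\mathcal M$. The estimator does not use $r$.

### 3.4 Recovery Properties

Let $A_J$ be the columns of $A$ indexed by $J$. The *density* of the lead field is

$$\rho=\max_{J\ne\emptyset}\frac{|J|}{\operatorname{rank}A_J}.$$

It equals $n/m$ when every $m$ columns are independent. Put

$$\alpha=\begin{cases}0,&\rho<2\min(m,r),\\ 1,&2m\le\rho<2r,\\ 2,&\rho\ge2r.\end{cases}$$

Constants below may depend on $A,h,B$ and the true model, but not on $k$ or $L$.

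**Theorem 1** *Under the assumptions of Section 3.1, the following hold for generic $\Psi$.*

*1) For every $\epsilon>0$ there is $C$ such that the estimator of Section 3.3 has $\mathcal E\le\epsilon$ for all $L\ge1$ and $k\ge CL^\alpha$.*

*2) Suppose $2m<\rho<2r$ or $\rho>2r$. There are $c>0$ and a second model in $\mathcal M$, with the same gains and $r$ drivers, such that whenever $k\le cL^\alpha$, every estimator has $\mathcal E\ge c$ under one of the two models.*

The data can also determine correlations between components that MEG does not see at all.

**Theorem 2** *Under the same assumptions, let $r>m$ and $\rho<2r$, as is always the case when $r=n$. For generic $\Psi$:*

*1) $\|\hat S-S\|_\infty\to0$ in probability when $L\to\infty$ and $k/L\to\infty$.*

*2) There is a model $(S',\sigma)\in\mathcal M$ with $S'\ne S$ whose law of $(X,Y)$ is within total variation distance $C\sqrt{k/L}$ of the true one.*

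**Proposition 2** *Replace $z_i(t)^2$ by $z_i(t)$ in (3.2), and let $h\in C^\infty$. For generic $\Psi$, any $\rho$ and any $\nu\ge1$, the conclusion of Theorem 1(2) holds with $\nu$ in place of $\alpha$.*

The upper bounds are proved in Appendix B. The lower bounds and both propositions are proved in Appendix C.

**Remark.** When $\rho\le\min(m,r)$, passing from the exact $\Phi_0$ to $\Gamma$ needs no search. Let row $i$ of $G(\omega)$ span the row space of $\sigma_i\gamma_i^*\gamma_i$. For generic $\Psi$ and almost every $\omega$, we have $\Gamma=\operatorname{diag}(d)G$, where $d$ is the unique solution of the linear system $A\operatorname{diag}(d)G=A\Gamma$ (Appendix B).

## 4 Examples

We evaluate the thresholds at the size used in [1], $n=16384$, for lead fields in general position.

With $m=248$ sensors, $\rho\approx66.06$. The number of frames is independent of $L$ if $r\ge34$, and of order $L^2$ if $r\le33$. Richer activity is thus cheaper to learn, because each driver adds equations on the timing.

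For full-rank activity, $91$ sensors give unlimited zoom, while $2\le m\le90$ sensors need order $L$ frames.

If $r\le m$, matching the oracle means recovering the activity itself, up to the effect of MEG noise. As $T\to\infty$, the oracle error per tick tends to the classical Wiener error

$$\frac1{2\pi}\int\operatorname{tr}\big[\Psi(I+\Psi^*A^TA\Psi)^{-1}\Psi^*\big]\,d\omega .$$

Generically $A\Psi$ has full column rank almost everywhere, so this tends to zero as $A$ is scaled up. Scaling leaves $\rho$ unchanged.

## 5 Conclusions

For generic stationary Gaussian activity in the BRAINZOOM model, we have shown:

- **The optimal inverse can be learned** from the two recordings, with no spatial prior.
- **Its cost follows one of three laws**, selected by comparing $\rho$ with $2m$ and $2r$.
- **The square is what makes the cost polynomial** when the hemodynamic response is smooth.

We have no matching lower bound on the boundaries $\rho=2m<2r$ and $\rho=2r$. Our constants come from compactness and may be very large for ill-conditioned lead fields. Non-Gaussian and non-stationary activity are not covered.

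# Supplementary Materials

## A Proof of Lemma 1

Each tick lies in the support of at most $H+1$ of the $w_j$. The assumptions on $h$ also give, for all $L\ge1$,

$$\|w\|_2\asymp1,\quad \mu:=L^{-1/2}\sum_tw(t)\asymp1,\quad \|w\|_\infty\le \frac C{\sqrt L},\quad \|w(\cdot+u)-w\|_2\le \frac{C|u|}L.\tag{A.1}$$

Let $\zeta,\zeta'$ be centered jointly Gaussian vectors whose covariances have operator norm at most $\kappa$. Wick's formula gives

$$\operatorname{Var}(\zeta^TQ\zeta')\le2\kappa^2\|Q\|_F^2.\tag{A.2}$$

All bounds in this appendix are uniform over $\mathcal M$. The spectrum of $x$ is $A\Gamma+I$. By (A.2), sample autocovariances estimate each coefficient of $A\Gamma$ with error $O_P(T^{-1/2})$.

For the other coefficients, fix sensors $a,b$, a lag $u$ and an integer $M\ge2H$. Put $\xi(s)=x_a(s+u)x_b(s)$, and let $\bar t=\sum tw(t)/\sum w(t)\in[-HL,0]$. Define

$$q(j)=L^{-1/2}\sum_{|s|\le ML}\xi(jL+s),\qquad \tilde q(j)=L^{-3/2}\sum_{|s|\le ML}(\bar t-s)\,\xi(jL+s).$$

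These are observed for all but a bounded number of frames. Let $\phi_\lambda$ be the $(a,b)$ entry of the coefficient of $e^{-\mathrm iu\omega}$ in the level-$\lambda$ function for voxel $i$, or for the pair $i,l$. We claim that

$$\begin{aligned}
\operatorname{Cov}(y_i,q)/(2\mu)&=\phi_0+O(1/M),\\
\sqrt L\operatorname{cum}(y_i,y_l,q)/(4\|w\|_2^2)&=\phi_1+O(1/M+1/L),\\
L\operatorname{Cov}(y_i,\tilde q)/(2\mu)&=\phi_2+O(1/M).
\end{aligned}\tag{A.3}$$

All variables are taken at the same frame, and the constants do not depend on $M$.

*Levels 0 and 2.* Let $P(v)=R(v)A^T$ and $f(v)=P_{ia}(v-u)P_{ib}(v)$. Then

$$\operatorname{Cov}(z_i(t)^2,\xi(s))=2f(t-s),\qquad \phi_0=\sigma_i\sum_vf(v),\qquad\phi_2=\sigma_i\sum_vvf(v).$$

If $s$ ran over all of $\mathbb Z$, the first and third lines of (A.3) would be exact. For the third, write $\bar t-s=(\bar t-t)+v$ with $v=t-s$, and use $\sum_tw(t)(\bar t-t)=0$. The omitted terms have $|v|>(M-H)L\ge|\bar t-t|$. Since $\sum(1+|v|)^2|f(v)|\le C$, they contribute $O(1/M)$.

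*Level 1.* Wick's formula gives $\operatorname{cum}(z_i(t)^2,z_l(t')^2,\xi(s))=4f_2(t-s,t'-s)$, where

$$f_2(v,v')=R_{il}(v-v')\big[P_{ia}(v-u)P_{lb}(v')+P_{ib}(v)P_{la}(v'-u)\big].$$

We have $\phi_1=\sigma_i\sigma_l\sum f_2$ and $\sum(1+|v|+|v'|)|f_2(v,v')|\le C$. The noise $\eta$ does not affect third cumulants, so

$$\sqrt L\operatorname{cum}(y_i,y_l,q)=4\sigma_i\sigma_l\sum_{v,v'}f_2(v,v')\sum_{|s|\le ML}w(v+s)w(v'+s).$$

The restriction on $s$ matters only when $|v|>(M-H)L$, so removing it costs $O(1/M)$. By (A.1), the unrestricted inner sum is $\|w\|_2^2+O(|v-v'|/L)$. This proves (A.3).

*Sampling error.* Now fix $M$. Apart from $\eta$, the centered variables $y_i(j),q(j),\tilde q(j)$ are centered quadratic forms in the Gaussian process $(z,x)$. Their matrices have Frobenius norm at most $C$ and involve only ticks within $CL$ of $jL$.

Let $V_j$ be a product of at most three such forms. Wick's formula writes $\operatorname{Cov}(V_j,V_{j'})$ as a sum of boundedly many products of traces $\operatorname{tr}(Q_1\Sigma_{12}Q_2\Sigma_{23}\cdots)$. Here the $Q$'s are matrices of the forms and the $\Sigma$'s are covariance blocks. By centering, each trace contains at least two $Q$'s. Bound two of them in Frobenius norm and all other factors in operator norm.

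Every covariance block has norm at most $C$. Every product contains a block linking frame $j$ to frame $j'$, and by the definition of $\mathcal M$ that block has norm at most $C(1+|j-j'|)^{-2}$. Hence the average of $V_j$ over the frames has variance $O(1/k)$. Including $\eta$, which is independent across frames, preserves this bound.

Sample covariances and third cumulants are polynomials in such averages, so their errors are $O_P(k^{-1/2})$. The sample version of line $\lambda$ of (A.3) thus has sampling error $O_P(\sqrt{L^\lambda/k})$. Choose $M$ large, and then $K$ large. ∎

## B Upper bounds

### B.1 The levels determine the filter

**Lemma 2** *Let $\Psi$ be random as in Section 3.1. At finitely many distinct frequencies in $(0,\pi)$, the column spaces of $\Gamma$ almost surely have dimension $\min(m,r)$, and they have a joint density on the product of Grassmannians.*

*Proof.* We have $\Gamma=\Psi(A\Psi)^*$. If $r\le m$, its column space is almost surely that of $\Psi$. If $r>m$, change coordinates so that $A=[I\ \ 0]$, and split $\Psi$ into row blocks $\Psi_1,\Psi_2$. The column space is the graph of $\Psi_2\Psi_1^*(\Psi_1\Psi_1^*)^{-1}$. For fixed $\Psi_1$ of rank $m$, this is a surjective linear function of $\Psi_2$. ∎

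By Lemma 2 and Fubini's theorem, generic $\Psi$ has two properties.

- **(G1)** At $\omega=1$ and at almost every $\omega$, all $\gamma_i(\omega)$ are nonzero. They are pairwise linearly independent if $r>m$, because $m\ge2$.
- **(G2)** The columns of $\Gamma$ at any $n$ distinct rational frequencies in $(0,\pi)$ span $\mathbb C^n$.

**Lemma 3** *Let $\rho<2p$. Almost every tuple $G_0,\dots,G_n\in\mathbb C^{n\times p}$ has the following property. If invertible diagonal matrices $D_0,\dots,D_n$ have the same entrywise moduli and $AD_\nu G_\nu=AG_\nu$ for all $\nu$, then all $D_\nu=I$.*

*Proof.* For $c\in(0,\infty)^n$, let $\mathcal B_c$ be the semialgebraic set of $G$ such that $A(D-I)G=0$ for some $D\ne I$ with moduli $c$. Let $J$ be the support of the diagonal of $D-I$. Given $c$ and $J$, the matrix $D$ has at most $|J|$ real parameters. Given $D$, the solutions $G$ form a subspace of real codimension $2p\operatorname{rank}A_J>|J|$. So $\mathcal B_c$ has codimension at least one.

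A counterexample with $c=(1,\dots,1)$ has some $G_\nu\in\mathcal B_c$, which is a null event. Any other counterexample lies in $\bigcup_c\mathcal B_c^{\,n+1}$, whose codimension is at least $(n+1)-n=1$. ∎

The property depends only on the column spaces of the $G_\nu$. For generic $\Psi$ it therefore holds at almost every tuple of frequencies, for the values of $\Gamma$ if $\rho<2\min(m,r)$, and for those of $\Psi$ if $\rho<2r$.

**Lemma 4** *For generic $\Psi$, every $(S',\sigma')\in\mathcal M$ with $\Phi_0'=\Phi_0$ satisfies the following.*

*(a) If $\rho<2\min(m,r)$, then $\Gamma'=\Gamma$.*

*(b) If $r>m$, $\rho<2r$ and $\Phi'_1=\Phi_1$, then $S'=S$.*

*(c) If $\Phi'_2=\Phi_2$, then $\Gamma'=\Gamma$.*

*Proof.* Let $\Omega\subset(0,\pi)$ be the open set of full measure on which all $\gamma_i\ne0$. On $\Omega$, equality at level 0 gives

$$\Gamma'=D\Gamma,\qquad D=\operatorname{diag}(d_i),\qquad |d_i|^2=\sigma_i/\sigma_i',\qquad A(D-I)\Gamma=0.\tag{B.1}$$

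The $d_i$ are $C^1$, and their moduli do not depend on $\omega$. By continuity and conjugate symmetry, it suffices to prove each conclusion almost everywhere in $\Omega$.

(a) Lemma 3 applied to (B.1) gives $D=I$.

(b) By (G1), the matrices $\gamma_i^*\gamma_l$ and $\gamma_l^*\gamma_i$ are linearly independent for $i\ne l$. Equality at level 1 therefore gives $\sigma'_i\sigma'_l\bar d_id_lS'_{il}=\sigma_i\sigma_lS_{il}$. The same identity holds for $i=l$. Using the moduli in (B.1), we get $S'=DSD^*$.

Now $S'A^T=\Gamma'=DSA^T$ yields $S(D^*-I)A^T=0$, hence $A(D-I)\Psi=0$. Lemma 3 with $p=r$ gives $D=I$.

(c) Differentiating $\gamma_i'=d_i\gamma_i$ gives

$$\sigma_i'\gamma_i'^*\dot\gamma_i'=\sigma_i\gamma_i^*\dot\gamma_i+\sigma_i'\bar d_i\dot d_i\,\gamma_i^*\gamma_i .$$

So $D$ is constant on each interval in $\Omega$. By (B.1) and (G2), $A(D-I)=0$ there. Since $A$ has no zero column, $D=I$. ∎

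The Remark in Section 3.4 follows from a similar count. Up to scale, a vector $d\ne0$ with support $J$ has $|J|-1$ complex parameters. If $\rho\le p$, the equation $A\operatorname{diag}(d)G=0$ puts $p\operatorname{rank}A_J\ge|J|$ independent conditions on $G\in\mathbb C^{n\times p}$. So $d\mapsto A\operatorname{diag}(d)G$ is injective for almost every $G$. Lemma 2 transfers this to $\Gamma(\omega)$, and rescaling rows preserves it.

### B.2 Proof of Theorems 1(1) and 2(1)

The class $\mathcal M$ is compact for the norm $\sum(1+|u|)\|R(u)\|+\|\sigma\|$. Every coefficient is continuous in this norm, and so are $S$ and $\Gamma$ in the supremum norm.

For Theorem 1(1), it suffices to show that $\mathcal E\to0$ along every sequence with $k/L^\alpha\to\infty$. Passing to a subsequence, we may assume that $L$ is constant or that $L\to\infty$. Put $\lambda_*=2$ in the first case and $\lambda_*=\alpha$ in the second.

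For $\lambda\le\lambda_*$ we have $N_\lambda\to\infty$, and the true model fails test $\lambda$ with probability at most $1/N_\lambda$. So with probability tending to one, both the true and the selected model pass tests $0,\dots,\lambda_*$. Each coefficient of these levels for the selected model thus converges in probability to its true value. The only possible exception is level 1 when $L$ is constant, and then we use levels 0 and 2.

Fix $\delta>0$. By Lemma 4, each model with $\|\Gamma'-\Gamma\|_\infty\ge\delta$ differs from the truth in one of the converging coefficients. Such models form a compact set, so finitely many coefficients separate them from the truth by a fixed margin. Hence $\|\hat\Gamma-\Gamma\|_\infty\to0$ in probability. The same argument, with $\lambda_*=1$ and Lemma 4(b), proves Theorem 2(1).

Finally, $\|\mathcal T(F)\|\le\|F\|_\infty$, and the inverse in (3.3) has norm at most one. So $\|\mathcal K(\hat\Gamma)-\mathcal K(\Gamma)\|\le C\|\hat\Gamma-\Gamma\|_\infty$. Since $\hat\Gamma$ is bounded,

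$$\mathbb E\|\hat Z-Z^\circ\|^2\le C\big(\mathbb E\|\hat\Gamma-\Gamma\|_\infty^4\big)^{1/2}\big(\mathbb E\|X\|^4\big)^{1/2}=o(T).$$

As $\mathbb E\|Z^\circ-Z\|^2=O(T)$, the triangle inequality gives $\mathcal E\to0$. ∎

## C Lower bounds

### C.1 Reduction to testing

*Proof of Proposition 1.* Let $\bar Z=\mathbb E[Z\mid X,Y]$. Given $X$, the law of $Z$ is Gaussian with covariance at most $BI$. By the Donsker–Varadhan inequality with linear test functions, any law at divergence $\delta$ from this Gaussian has its mean within $\sqrt{2B\delta}$ of $Z^\circ$. Apply this to the law of $Z$ given $(X,Y)$, and average. With $\mathcal I$ denoting mutual information,

$$\mathbb E\|\bar Z-Z^\circ\|^2\le2B\,\mathcal I(Z;Y\mid X)\le2B\,\mathcal I(Y-\eta;Y)\le B\sum_{i,j}\operatorname{Var}y_i(j)\le Ck.\tag{C.1}$$

The last three steps use data processing, the Gaussian channel bound, and (A.1)–(A.2). By orthogonality,

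$$T\mathcal E=\mathbb E\|\hat Z-\bar Z\|^2-\mathbb E\|\bar Z-Z^\circ\|^2\ge\tfrac12\mathbb E\|\hat Z-Z^\circ\|^2-Ck.\tag{C.2}$$

Divide by $T=kL$. ∎

**Lemma 5** *Let two models in $\mathcal M$ have $A\Gamma'=A\Gamma$ and $\Gamma'\ne\Gamma$. There is $c>0$ such that, if $L\ge1/c$ and the two laws of $(X,Y)$ are within total variation distance $1/4$, every estimator has $\mathcal E\ge c$ under one of them.*

*Proof.* The law of $X$ is the same in both models. Put $W=\|(\mathcal K(\Gamma)-\mathcal K(\Gamma'))X\|^2$. The covariance of $X$ has bounded norm, and $\Gamma-\Gamma'$ has a nonzero Fourier coefficient. So for some $c_0>0$ and all large $T$,

$$\mathbb EW\ge C^{-1}\|\mathcal T(\Gamma-\Gamma')\|_F^2\ge8c_0T.$$

By (A.2), $\operatorname{Var}W\le CT$. Thus $W\ge4c_0T$ with probability at least $3/4$ for large $T$. On this event, $\hat Z$ is at squared distance at least $c_0T$ from one of the two oracle outputs. Therefore

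$$\mathbb P\big(\|\hat Z-\mathcal K(\Gamma)X\|^2\ge c_0T\big)+\mathbb P'\big(\|\hat Z-\mathcal K(\Gamma')X\|^2\ge c_0T\big)\ge\tfrac12 .$$

By (C.2), one of the models has $\mathcal E\ge c_0/8-C/L$. ∎

Since $k\ge1$, a condition $k\le cL^\nu$ with $\nu\ge1$ and small $c$ forces $L$ to be large. It remains to construct second models and bound the total variation distance. Each construction has a parameter $\theta$, and $S'\to S$ in $C^\infty$ as $\theta\to0$. We fix a small $\theta\ne0$, independent of $k$ and $L$, so that $(S',\sigma)\in\mathcal M$.

Throughout, $\Omega_1$ is a small open interval around $\omega=1$, and $\beta$ is a smooth real bump supported in it with $\beta(1)=1$. Functions are extended to negative frequencies by conjugation.

*Proof of Proposition 2.* Take $0\ne v\in\ker A$ and $\Psi'=(I+\theta\beta\,ve_1^T)\Psi$. Then $A\Psi'=A\Psi$, and $\Gamma'=\Gamma+\theta\beta v\gamma_1\ne\Gamma$ by (G1).

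Drive both models with the same white noise, so that they share $X$. The noiseless fMRI values differ by centered variables of variance at most $C\int\beta^2|\hat w|^2$, where $\hat w$ is the Fourier transform of $w$. The support of $\beta$ avoids $0$, so this is at most $C_\nu$ times the squared norm of the $\lceil\nu\rceil$-th difference of $w$. That is at most $C_\nu L^{-2\nu}$.

Given the driving noise, $Y$ and $Y'$ are Gaussian with identity covariance. The Kullback–Leibler divergence between the data laws is therefore at most $C_\nu kL^{-2\nu}$. Bound (C.1) also holds in the linear model, so Pinsker's inequality and Lemma 5 finish the proof. ∎

### C.2 Changes of timing that MEG cannot see

**Lemma 6** *Let $G=\Psi$ and $p=r$, or let $G=\Gamma$ and $p=m<r$. Suppose $\rho>2p$. For generic $\Psi$ there is a smooth family of unitary diagonal matrices $D_\theta(\omega)$, equal to $I$ when $\theta=0$ or $\beta(\omega)=0$, such that $AD_\theta G=AG$, and $D_\theta\Gamma\ne\Gamma$ for small $\theta\ne0$.*

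*Proof.* For $F\in\mathbb C^{n\times p}$, consider the real-linear map $\vartheta\mapsto A\operatorname{diag}(\vartheta)F$ on $\mathbb R^n$. It has a nonzero kernel, since some $J$ has $|J|>2p\operatorname{rank}A_J$.

The rank of this map depends only on the column space of $F$, and is maximal on an open set of full measure. Generically this set contains $G(1)$, by Lemma 2. Near $G(1)$ we can therefore choose a nonzero kernel vector $\vartheta(F)$ smoothly. Solve

$$\partial_\tau D=\mathrm i\operatorname{diag}\big(\vartheta(DF)\big)D,\qquad D(0,F)=I.$$

The solution is unitary and diagonal, and $\partial_\tau(ADF)=0$. Put $D_\theta(\omega)=D(\theta\beta(\omega),G(\omega))$ on $\Omega_1$. Then $D_\theta(1)\ne I$ for small $\theta\ne0$, and the rows of $\Gamma(1)$ are nonzero. ∎

Such a change is also nearly invisible to fMRI.

**Lemma 7** *Let $g$ be a centered scalar stationary Gaussian process with bounded spectrum. Let $g'$ be its image under a smooth filter of modulus one. Then*

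$$\mathbb E\Big(\sum_tw_j(t)\big(g'(t)^2-g(t)^2\big)\Big)^2\le C/L^2.$$

*Proof.* The sum is centered, since $g$ and $g'$ have equal variance. Let $\mathcal D$ be the orthogonal convolution operator of the filter, with taps $d(u)$, and let $\mathcal W=\operatorname{diag}(w_j)$. The sum is the quadratic form of $\mathcal D^T\mathcal W\mathcal D-\mathcal W$ in $g$. By (A.1), the squared Frobenius norm of this operator is

$$\|\mathcal W\mathcal D-\mathcal D\mathcal W\|_F^2=\sum_{t,u}\big(w(t)-w(t-u)\big)^2d(u)^2\le\frac C{L^2}\sum_uu^2d(u)^2.$$

Apply (A.2). ∎

*Proof of Theorem 1(2) for $\rho>2r$.* Take $\Psi'=D_\theta\Psi$ from Lemma 6, and obtain $z'$ by filtering $z$ with $D_\theta$. Then $Az'=Az$ and $\Gamma'=D_\theta\Gamma\ne\Gamma$. Given $z$, both fMRI records are Gaussian with identity covariance. By Lemma 7, the divergence between the laws of $(X,Y)$ and $(X,Y')$ is at most $Ck/L^2$. Apply Pinsker's inequality and Lemma 5. ∎

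### C.3 A second model for the middle regime

Let $r>m$. We split the activity into a part that MEG sees and a silent part, and perturb them separately.

Generically $A\Psi$ has rank $m$ on an interval around $1$. There, let $\Pi$ be the orthogonal projector onto the range of $(A\Psi)^*$, and put

$$\Psi_g=\Psi\Pi,\qquad\Psi_e=\Psi(I-\Pi).$$

Then $A\Psi_e=0$ and $\Psi_g\Psi_e^*=0$, and $\Psi_g$ has the same column space as $\Gamma$. Take a smooth cutoff $0\le\chi\le1$ supported in this interval and equal to one on $\Omega_1$ and on a disjoint open interval $\Omega_2$. Define

$$S^e=\chi\Psi_e\Psi_e^*,\qquad S^g=S-S^e,$$

$$S'^g=DS^gD^*,\qquad S'^e=(I+Q)S^e(I+Q)^*,\qquad S'=S'^g+S'^e.\tag{C.3}$$

Here $Q$ is smooth, supported in $\Omega_1\cup\Omega_2$, and satisfies $AQ=0$. We take $D=I$ outside $\Omega_1$. On $\Omega_1$ we make one of two choices.

- **For Theorem 1**, where $\rho>2m$, take $Q=0$ and $D=D_\theta$ from Lemma 6 with $G=\Gamma$.
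- **For Theorem 2**, take $D=I$, and let $Q$ be $\theta\beta$ times the projector onto $\ker A$. Then $S'\ne S$, because $\Psi_e(1)\ne0$.

In both cases $S'$ has a smooth $n\times r$ factor, equal to $D\Psi_g+(I+Q)\Psi_e$ on $\Omega_1\cup\Omega_2$ and to $\Psi$ elsewhere. It follows that $\Gamma'=D\Gamma$ and $A\Gamma'=A\Gamma$.

We use $\Omega_2$ to hide the change from the mean and covariance of the fMRI signal.

**Lemma 8** *For generic $\Psi$ and small $\theta$, the part of $Q$ on $\Omega_2$ can be chosen, tending to zero in $C^\infty$ with $\theta$, so that for all $i,l$,*

$$\int|S'_{il}|^2=\int|S_{il}|^2,\qquad\int S'_{ii}=\int S_{ii}.\tag{C.4}$$

*Proof.* For real symmetric $\Lambda$ and real diagonal $\Delta$, put

$$\mathcal F(\Lambda,\Delta)=\int\Big[\tfrac12\sum_{i,l}\Lambda_{il}\big(|S'_{il}|^2-|S_{il}|^2\big)+\operatorname{tr}\Delta(S'-S)\Big].$$

We must make this linear functional vanish. Call a pair *trivial* if $\Lambda_{il}v_iv_l=0$ for all $i,l$ and $v^T\Delta v=0$, for every $v\in\ker A$.

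Consider a trivial pair. If $\Lambda_{il}\ne0$, then coordinate $i$ or coordinate $l$ vanishes on $\ker A$, so $|S'_{il}|=|S^g_{il}|=|S_{il}|$. Also $\operatorname{tr}\Delta S^e=\operatorname{tr}\Delta S'^e=0$, and $S'^g$ has the same diagonal as $S^g$. Thus $\mathcal F$ always vanishes on trivial pairs.

By the implicit function theorem, it now suffices to show that the derivative of $\mathcal F$ in $Q|_{\Omega_2}$, at $\theta=0$ and $Q=0$, maps onto the functionals that vanish on trivial pairs. We can then restrict $Q|_{\Omega_2}$ to a finite-dimensional space. Writing $\circ$ for the entrywise product, the derivative is

$$2\operatorname{Re}\int\operatorname{tr}\big[S^e(\Lambda\circ S+\Delta)Q\big].$$

If it is not onto, some nontrivial pair satisfies, throughout $\Omega_2$,

$$\Psi_e^*(\Lambda\circ\Psi\Psi^*+\Delta)v=0\quad\text{for all }v\in\ker A.\tag{C.5}$$

View (C.5) as a linear system for the pair. Its coefficients are real-analytic in the matrix $\Psi$ on the connected open set where $\operatorname{rank}A\Psi=m$. Trivial pairs always solve it.

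Conversely, suppose a pair solves it for every such matrix. Take $\Psi=[F,\ v,\ 0]$, with $v\in\ker A$ and $F\in\mathbb R^{n\times m}$ such that $AF$ is invertible. Then $\Psi_e=[0,\ v,\ 0]$, and

$$v^T\big(\Lambda\circ(FF^T+vv^T)+\Delta\big)v=0.$$

This is a polynomial identity in $(F,v)$, so its bihomogeneous parts vanish separately. They give $\Lambda_{il}v_iv_l=0$ and $v^T\Delta v=0$, and the pair is trivial.

The space of pairs is finite-dimensional, so some finite number $N$ of matrices already forces triviality. A minor of the stacked system that certifies this is a nonzero analytic function. Hence almost every $N$-tuple forces triviality. For generic $\Psi$, the values at any $N$ distinct rational frequencies do so. This contradicts (C.5). ∎

### C.4 Order $L$ frames are needed to tell the models apart

The next lemma is a variant of the estimates in [16, 17].

**Lemma 9** *Let a random vector $F$ and a random matrix $\tau$, both with finite moments, satisfy $\mathbb E[F\varphi(F)]=\mathbb E[\tau\nabla\varphi(F)]$ for all test functions $\varphi$. Let $\eta\sim N(0,I)$ be independent of them. For every $\Sigma\succeq0$,*

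$$\mathrm{KL}\big(F+\eta\,\big\|\,N(0,\Sigma+I)\big)\le\tfrac12\,\mathbb E\|\tau-\Sigma\|_F^2.$$

*Proof.* Let $f$ be the density of $V=F+\eta$, and put $\zeta=V+(\Sigma+I)\nabla\log f(V)$. Integration by parts gives

$$\mathbb E[\zeta\varphi(V)]=\mathbb E[(\tau-\Sigma)\nabla\varphi(V)]=\mathbb E[(\tau-\Sigma)\eta\,\varphi(V)].$$

So $\zeta=\mathbb E[(\tau-\Sigma)\eta\mid V]$, and $\mathbb E\|\zeta\|^2\le\mathbb E\|\tau-\Sigma\|_F^2$. The logarithmic Sobolev inequality [15] for $N(0,\Sigma+I)$ states that the divergence is at most $\frac12\mathbb E\|(\Sigma+I)^{-1/2}\zeta\|^2$. ∎

*Proof of Theorem 2(2), and of Theorem 1(2) for $2m<\rho<2r$.* Take $S'$ from (C.3), satisfying (C.4). Write $z=g+e$ and $z'=g'+e'$. Here $g,e,e'$ are independent with spectra $S^g,S^e,S'^e$, and $g'$ is $g$ filtered by $D$.

Since $Ae=Ae'=0$ and $Ag'=Ag$, both models have $x=Ag+\varepsilon$. It therefore suffices to compare the laws of $(g,Y)$ and $(g,Y')$. Write $Y=U+F+\eta$, where

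$$U_{ij}=\sigma_i\sum_tw_j(t)\big(g_i(t)^2+\mathbb Ee_i(t)^2\big),$$

$$F_{ij}=\sigma_i\sum_tw_j(t)\big(2g_i(t)e_i(t)+e_i(t)^2-\mathbb Ee_i(t)^2\big).$$

Define $U',F'$ in the same way. Let $R^g,R^e$ be the covariances of $g,e$.

*Step 1: each model is close to a conditionally Gaussian one.* Condition on $g$. Gaussian integration by parts in $e$ shows that $F$ satisfies the hypothesis of Lemma 9 with

$$\tau_{ij,lj'}=2\sigma_i\sigma_l\sum_{t,s}w_j(t)w_{j'}(s)R^e_{il}(t-s)\big(2g_i(t)+e_i(t)\big)z_l(s).$$

Let $\Sigma=\mathbb E\tau=\operatorname{Cov}F$, where the expectation is now also over $g$. By (A.1), $\sum_{j'}w_{j'}(s)^2\le C/L$ for each $s$. Hence (A.2) gives

$$\mathbb E\|\tau-\Sigma\|_F^2\le C\sum_{j,j',t,s}w_j(t)^2w_{j'}(s)^2\|R^e(t-s)\|_F^2\le Ck/L.$$

By Lemma 9, the law of $Y$ given $g$ has divergence at most $Ck/L$ from $N(U,\Sigma+I)$, on average over $g$. The same holds for $Y'$ and $N(U',\Sigma'+I)$.

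*Step 2: the two Gaussians are close.* Both covariances dominate $I$, so the divergence between them is at most

$$\tfrac12\|U-U'\|^2+\tfrac12\|\Sigma-\Sigma'\|_F^2.$$

By (C.4), $\mathbb Ee_i^2=\mathbb Ee_i'^2$. Lemma 7 then gives $\mathbb E\|U-U'\|^2\le Ck/L^2$.

Let $W_u$ be the matrix with rows $w_j(\cdot+u)$, $j=1,\dots,k$. The $(i,l)$ block of $\Sigma$ is

$$2\sigma_i\sigma_l\sum_u\kappa_{il}(u)\,W_uW_0^T,\qquad \kappa_{il}(u)=R_{il}(u)^2-R^g_{il}(u)^2.$$

Since $|S'^g_{il}|=|S^g_{il}|$, Parseval's identity and (C.4) give $\sum_u\kappa'_{il}(u)=\sum_u\kappa_{il}(u)$. So in $\Sigma-\Sigma'$ we may replace $W_u$ by $W_u-W_0$. By (A.1) and the Schur test, $\|W_0\|\le C$ and $\|W_u-W_0\|_F\le C\sqrt k\,|u|/L$. As $\kappa$ and $\kappa'$ decay rapidly, $\|\Sigma-\Sigma'\|_F^2\le Ck/L^2$.

*Step 3.* Apply Pinsker's inequality to the three divergences and add. The two laws of $(X,Y)$ are within total variation distance $C\sqrt{k/L}$. With the second choice on $\Omega_1$, this is Theorem 2(2). With the first choice, $\Gamma'=D_\theta\Gamma\ne\Gamma$, and Lemma 5 gives the remaining case of Theorem 1(2). ∎
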